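# Minimum Cost Back-Edge Feedback Selection in Minor-Free Structured Systems: Hardness and a Quasi-Polynomial Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of a cheapest set of feedback edges that leaves a structured linear system without structurally fixed modes. We assume that the state bipartite graph has a perfect matching and that every feasible feedback edge is a *back-edge*, i.e., it returns an output to an input that influences it. These assumptions alone leave the problem at least as hard as directed Steiner tree. Our main result is a deterministic $(2+\epsilon)$-approximation in quasi-polynomial time whenever the open-loop network excludes a fixed minor, as planar networks do. No constant below 2 works for all excluded minors unless NP has quasi-polynomial algorithms. For bounded treewidth we obtain ratio 2 in polynomial time. If the network still excludes a fixed minor after all feasible feedback edges are added, the quasi-polynomial algorithm has ratio $1+\epsilon$ and needs no back-edge assumption. It also gives quasi-polynomial approximation schemes for directed Steiner tree and strongly connected Steiner subgraph in digraphs whose underlying graphs exclude a fixed minor.

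## I. Introduction

In a large interconnected plant one often knows which variables interact, but not how strongly. This information determines whether a feedback pattern leaves *structurally fixed modes* (SFMs), the generic obstruction to pole placement by dynamic output feedback [2]. When connections have costs, one wants to remove all SFMs as cheaply as possible.

This problem is NP-hard and is solvable on line graphs [3]. Joshi, Moothedath and Chaporkar [1] proved set cover hardness for dedicated inputs and outputs. They introduced the back-edge structure, solved it exactly on hierarchical networks, and asked about other topologies. They also state a logarithmic approximation for back-edge systems of arbitrary topology, but the reduction behind that statement fails (Section IV). The power, water and road networks that motivate the problem need not be trees, though they are often nearly planar. We treat every class of networks that excludes a fixed minor.

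**Table I. Back-edge feedback selection under the perfect matching assumption**

| Open-loop topology | Result |
|---|---|
| Hierarchical, dedicated i/o | Exact, polynomial time [1] |
| Bounded treewidth | Ratio 2, polynomial time (this paper) |
| Fixed excluded minor | Ratio $2+\epsilon$, quasi-polynomial time (this paper) |
| Unrestricted | At least as hard as directed Steiner tree (this paper) |

The closest algorithmic work concerns directed Steiner tree (DST). With $k$ terminals, general digraphs admit ratio $O(\log^2k/\log\log k)$ in quasi-polynomial time, which is conditionally optimal [5]. Recent work conditionally excludes polylogarithmic ratios in polynomial time [7]. In polynomial time, Friggstad and Mousavi obtain $O(\log k)$ on planar digraphs [8] and a constant on quasi-bipartite minor-free digraphs [9]. Quasi-polynomial schemes are known for several problems in *undirected* minor-free metrics [10]. We know of no published approximation scheme for DST on minor-free digraphs.

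Under the assumptions of Table I, our contributions are as follows.

- The problem is at least as hard as DST (Theorem 1). For each $\epsilon>0$, ratio $2-\epsilon$ is NP-hard at some constant treewidth (Theorem 2).
- Every fixed excluded minor allows ratio $2+\epsilon$ in quasi-polynomial time (Theorems 3 and 4).
- Every fixed treewidth allows ratio 2 in polynomial time (Theorem 5).

The schemes for the Steiner problems are in Corollary 1.

We borrow recursion over guessed cheap separators from [11], path separators from [8], [12], [13], portals from [14], ball growing from [15], and the splitting of a link into two halves from tree augmentation [16]. The new difficulty is that a separator path can be followed in one direction only, so a solution that repeatedly crosses it backwards cannot be shortcut. We choose the separator so that such crossings involve little cost. We then show that the interface between subproblems stays polylogarithmic throughout the recursion.

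Section II formulates the problem and Section III lists the results we use. Section IV proves hardness. Section V gives a graph reformulation, and Section VI gives the algorithm. Section VII treats special cases, and Section VIII concludes.

## II. Problem Formulation

Let $\bar A,\bar B,\bar C$ be the zero patterns of $\dot x=Ax+Bu$, $y=Cx$, with $n$ states and $O(n)$ inputs and outputs. Feeding $y_j$ to $u_i$ has cost $P_{ij}\in\mathbb Q_{\ge0}\cup\{\infty\}$. This feedback edge is *feasible* if its cost is finite. The cost $P(\bar K)$ of a pattern $\bar K$ is the total cost of its edges.

**Problem 1.** Find a pattern $\bar K$ of minimum cost such that $(\bar A,\bar B,\bar C,\bar K)$ has no SFMs.

We assume that a solution of finite cost exists. The digraph $\mathcal D(\bar A,\bar B,\bar C)$ has arcs $x_j\to x_i$, $u_j\to x_i$ and $x_j\to y_i$ for the nonzero $(i,j)$ entries of the respective matrices. The closed-loop digraph also has the arcs $y_j\to u_i$ of $\bar K$.

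**Assumption 1.** The bipartite row–column graph of $\bar A$ has a perfect matching.

**Assumption 2 (back-edge structure).** If $P_{ij}<\infty$, then $u_i$ reaches $y_j$ in $\mathcal D(\bar A,\bar B,\bar C)$.

Both assumptions come from [1]. An input or output is *dedicated* if it is attached to a single state. Our hardness results use dedicated inputs and outputs, and our algorithms do not require them.

Contract each strongly connected component (SCC) of $\mathcal D(\bar A,\bar B,\bar C)$ and delete self-loops. The underlying undirected graph is the *open-loop topology*. Adding all feasible feedback edges gives the *closed-loop topology*. With dedicated inputs and outputs, the open-loop topology is $K_h$-minor-free whenever the state graph is. Throughout, $h\ge3$ is fixed.

## III. Notations, Preliminaries and Existing Results

An SCC is *nontrivial* if it has at least two vertices. The *torso* of a bag in a tree decomposition is its induced graph, with its intersection with each adjacent bag made into a clique. An *apex graph* becomes planar on deleting one vertex.

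**Proposition 1 [2].** There are no SFMs if and only if, in the closed-loop digraph, (a) every state lies in an SCC containing a feedback edge, and (b) vertex-disjoint cycles cover the states.

Assumption 1 implies (b).

**Proposition 2 [17].** Given an $n$-vertex digraph with nonnegative arc costs and $M$ ordered pairs, a cheapest subgraph containing a path for each pair can be found in $n^{O(M)}$ operations.

**Proposition 3 [18].** There are $\lambda,\mu$, depending only on $h$, such that every $K_h$-minor-free graph has a tree decomposition with the following property. From each torso one can delete at most $\mu$ vertices so that, in every minor of the remainder, every ball of radius $r$ induces a graph of treewidth at most $\lambda r$.

Such a remainder excludes a fixed apex graph as a minor, namely a large grid with a universal vertex.

**Proposition 4 [19].** Let $\Gamma_j$ be the $j\times j$ grid, triangulated by parallel diagonals, with one corner of degree two joined to all boundary vertices. For every apex graph $J$ there is $c_J$ such that every connected $J$-minor-free graph of treewidth at least $c_Jj$ can be contracted to $\Gamma_j$.

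A *label cover* instance is a bipartite graph with a map $\pi_e$ on a label set for each edge $e=uv$, where $u$ is on the left. Labels $\alpha_u,\alpha_v$ satisfy $e$ if $\pi_e(\alpha_u)=\alpha_v$.

**Proposition 5 [20], [21].** For every $\eta>0$ it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most an $\eta$ fraction can. This holds with degrees and label set bounded in terms of $\eta$.

## IV. Complexity of the Back-Edge Feedback Selection Problem

In this section every state has a self-loop, so Assumption 1 holds. A feedback edge from one state to another joins a dedicated output of the first to a dedicated input of the second. Unlisted feedback edges are infeasible.

**Remark 1.** Theorems 6 and 7 of [1] use the claim that a state satisfying (a) does so with a single selected back-edge. Take the arcs
$$a_1\to b_1,\qquad a_2\to b_2,\qquad a_2\to b_1,\qquad a_1\to x\to b_2,$$
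and feedback edges from $b_i$ to $a_i$ for $i=1,2$. Together they put all states in one SCC, but neither alone serves $x$. So the problem is not equivalent to the set cover instance constructed there.

**Theorem 1.** Problem 1 with dedicated inputs and outputs, under Assumptions 1 and 2, is at least as hard to approximate as DST. In particular, for fixed $\eta>0$ it has no polynomial-time $(\log n)^{2-\eta}$-approximation unless NP has quasi-polynomial Las Vegas algorithms.

*Proof.* DST asks for a cheapest arc set in which a root $r$ reaches given terminals. Create a state $x_v$ for each vertex. For each arc $e=(v,v')$, create states $a_e,b_e$ and arcs $x_v\to b_e$, $a_e\to b_e$, $a_e\to x_{v'}$. Offer a feedback edge from $b_e$ to $a_e$ at the cost of $e$. Give each state so far a zero-cost feedback edge to itself. For each terminal $t\ne r$, add a state $t'$ and arcs $x_t\to t'\to x_r$.

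All feedback edges are back-edges. The state $t'$ satisfies (a) exactly when $x_r$ reaches $x_t$, that is, when the selected arcs contain an $r$–$t$ path. Thus solutions correspond at equal cost. The lower bound follows from [6]. ∎

**Theorem 2.** For every $0<\epsilon<1$ there is $\tau$ such that Problem 1 is NP-hard to approximate within $2-\epsilon$ under Assumptions 1 and 2, with dedicated inputs and outputs and open-loop topology of treewidth at most $\tau$.

*Proof.* Take an instance from Proposition 5 with edge set $E$, no isolated vertices and $\eta<\epsilon$. A *variable* is a pair $(e,\beta)$ of an edge and a label. For a vertex $v$ and label $\alpha$, let $I(v,\alpha)$ be $\{(e,\pi_e(\alpha)):e\ni v\}$ if $v$ is on the left, and $\{(e,\alpha):e\ni v\}$ otherwise. A *clause* of $v$ is formed by choosing one variable from each $I(v,\alpha)$. A set of variables meets all clauses of $v$ exactly when it contains some $I(v,\alpha)$.

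Create a hub state $x_0$. For each variable $z$, create states $a_z\to x_0\to b_z$. Give $a_z$ and $b_z$ zero-cost feedback edges to themselves, and offer a unit-cost back-edge from $b_z$ to $a_z$. Create a state for each clause $C$. For $z\in C$, add $a_z\to C\to x_0$ if $C$ belongs to a left vertex, and $x_0\to C\to b_z$ otherwise. Deleting $x_0$ leaves components of bounded size, so the treewidth is bounded.

A clause state satisfies (a) exactly when the unit-cost edge of one of its variables is selected. Any such edge serves $x_0$. A labeling that satisfies all edges therefore gives cost $|E|$. Conversely, every solution contains some $I(v,\alpha_v)$ for each $v$. It pays at least one for each edge that these labels satisfy and at least two for every other edge. In the second case of Proposition 5, this totals at least $(2-\eta)|E|$. ∎

Graphs of treewidth $\tau$ exclude $K_{\tau+2}$. Hence no ratio below 2 is attainable in quasi-polynomial time for all $h$, unless NP has quasi-polynomial algorithms.

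## V. Reformulating Feedback Selection as a Link Selection Problem

Let $G$ be an undirected graph on $V$. From now on $n=|V|\ge2$. Let $D$ be a digraph of *free arcs*, each along an edge of $G$. A *link* $e$ is an optional arc with cost $c_e\ge0$ and a *track*, which is a path of $G$ from its tail to its head. A *short* link has a one-edge track. Every other link is *long*, and its track must be the reverse of a directed path in $D$.

**Problem 2.** Given terminals $T\subseteq V$, find a cheapest link set $F$ such that every terminal lies in a nontrivial SCC of $D+F$.

**Lemma 1.** Under Assumption 1, Problem 1 is an instance of Problem 2 on the closed-loop topology with all links short. Under Assumptions 1 and 2, it is also an instance on the open-loop topology.

*Proof.* Let $D$ be the contracted open-loop digraph, $T$ its contracted state components, and the links the feasible feedback edges. Since $D$ is acyclic, an SCC of $D+F$ is nontrivial exactly when it contains a link. For the first claim, each link is its own track. For the second, reverse a path supplied by Assumption 2. ∎

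A *move* is a free arc, of cost zero, or a forward subpath of the track of a link $e$, of cost $c_e$. A *walk* is a sequence of consecutive moves, and it visits all their vertices. A subwalk may begin or end inside a move, and costs no more than the whole walk.

If the links of a walk belong to $F$, each of its vertices reaches all later ones in $D+F$. Indeed, selecting a long link makes its whole track strongly connected.

For $X\subseteq V$, let $d_X(u,v)$ be the least cost of a $u$–$v$ walk avoiding $X$. Fix a cheapest such walk $Q_X(u,v)$ by a deterministic shortest path computation, and call it *standard*. For an equivalence relation $\sim$ on a subset of $V$, a *jump* is a zero-cost arc between distinct equivalent vertices. Walks contain no jumps unless we say so.

## VI. Approximation Algorithm for the Feedback Selection Problem

**Theorem 3.** Let $G$ be $K_h$-minor-free and $0<\epsilon\le1$. A deterministic algorithm finds a solution of Problem 2 of cost at most
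$$(1+\epsilon)\Big(\sum_{e\in F^\star\text{ short}}c_e+2\sum_{e\in F^\star\text{ long}}c_e\Big),$$
where $F^\star$ is any solution. Its running time is $n^{(\log n/\epsilon)^{O(1)}}$ times a polynomial in the input length.

Together with Lemma 1, this gives our main result.

**Theorem 4.** Under Assumption 1, Problem 1 has, within the same time bound,

1. a $(2+\epsilon)$-approximation if Assumption 2 holds and the open-loop topology is $K_h$-minor-free;
2. a $(1+\epsilon)$-approximation if the closed-loop topology is $K_h$-minor-free.

Subsections A–C show that $F^\star$ has a recursive decomposition with a short description at each node. Subsection D searches over these descriptions. Put $L=\lceil\log_{10/9}n\rceil+1$.

### A. Separators from arbitrary paths

**Lemma 2.** There is an integer $\gamma=\gamma(h)$ such that every $T\subseteq V$ has a set $X_0\subseteq V$, $|X_0|\le\gamma$, with the following property. Let $U\subseteq V$, and suppose each $v\in U$ is given a path in $G-X_0$ to one of $\kappa$ roots. Then there are at most $\gamma L\sqrt\kappa$ of these paths whose deletion leaves at most $|T|/2$ terminals in each component of $G[U]$.

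*Proof.* The decomposition in Proposition 3 has a bag $B$ such that every component of $G-B$ contains at most $|T|/2$ terminals. Let $X_0$ be the set deleted from its torso.

Let $U'\supseteq U$ be the union of the given paths. Give the paths independent uniform priorities in $[0,1]$. A vertex is *owned* by the highest-priority path through it. Partition $U'$ into *parts*, the maximal subpaths of a path that it owns.

From any vertex, follow its owner towards the root, switching paths whenever the owner changes. Reveal each priority when its path is first met. The revealed values are independent and uniform, and every switch requires a new maximum. The number $R$ of successive maxima among $n$ such values satisfies
$$\mathbb E\,2^R=\prod_{j=1}^n(1+1/j)=n+1.$$
By Markov's inequality and a union bound, some priorities give fewer than $2\log_2(n+1)\le L$ switches from every vertex. Fix them. In the adjacency graph of the parts, every part is within distance $L$ of a part containing a root.

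Let $G'$ have a vertex for each part meeting $B$, two being adjacent if their intersections with $B$ are adjacent in the torso. The neighborhood of each component of $G-B$ is a clique of the torso. So excursions outside $B$ can be replaced by torso edges. It follows that $G'$ is a minor of the torso minus $X_0$, and that $G'$ is covered by $\kappa$ sets of diameter at most $2L$.

This covering survives contraction. In $\Gamma_j$, a vertex more than $2L$ rows and columns from the boundary has at most $(4L+1)^2$ vertices within distance $2L$. Thus a component of $G'$ contracts to $\Gamma_j$ only if $j\le4L+2+(4L+1)\sqrt\kappa$. By Proposition 4, $G'$ has a tree decomposition of width $O_h(L\sqrt\kappa)$.

Assign each terminal of $B\cap U'$ to a bag containing its part. For each component $C$ of $G-B$, the parts meeting its neighborhood form a clique of $G'$. Assign the terminals of $C$ to a bag containing this clique. Choose a bag whose removal leaves at most $|T|/2$ assigned terminals in each branch, and delete its parts from $G[U']$.

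A remaining component that avoids $B$ lies in a single $C$. For any other component, its parts meeting $B$ are connected in $G'$ and avoid the chosen bag. They therefore occur in only one branch, and all terminals of the component were assigned to that branch. In both cases there are at most $|T|/2$ terminals. Select the paths that own the deleted parts. ∎

### B. Splitting a solution

Put
$$q=\lceil30L/\epsilon\rceil,\qquad k=3\gamma^2q^2L^3,\qquad\theta=12kLq.$$
A number is *small* if it is bounded by a fixed polynomial in $L$ and $q$, with coefficients depending only on $h$.

A *piece* is a forward subpath of a track with at least one edge. Its cost is that of its link.

**Definition 1.** A *configuration* consists of vertex sets $T,X,\Sigma$ with $T\cap\Sigma=\emptyset$, an equivalence relation $\sim$ on $\Sigma$, and a multiset $\mathcal F$ of pieces. Its digraph $H$ consists of $D$, the $\sim$-jumps, and an arc from the first to the last vertex of each piece. Every terminal must lie in a nontrivial SCC of $H$.

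The *weight* of a piece is twice its cost if it has an inner vertex and neither end is in $\Sigma$. Otherwise its weight is its cost. Write $w$ for the total weight, and put $s=w/\theta$.

The jumps represent connections promised by earlier levels of the recursion. The initial configuration has the given terminals, $X=\Sigma=\emptyset$, and the tracks of $F^\star$ as pieces. Its weight is the bracket in Theorem 3. We split each configuration with $T\ne\emptyset$ into four children, as follows.

**Step 1: portals.** Discard pieces whose ends lie in different SCCs of $H$. This changes no SCC. We choose a set $Z$ of at most $5\theta$ vertices.

First include both ends of every piece of cost greater than $s$. Next consider each SCC whose pieces cost more than $s$ in total, of which there are at most $\theta$. Put one of its vertices in $Z$, and take spanning out- and in-arborescences rooted there.

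Process each arborescence from the leaves upwards. Mark a vertex $v$ if some tree path from its parent through $v$, with no marked vertex, costs more than $s$. The paths responsible for different marks are arc-disjoint. So all the arborescences together receive at most $2\theta$ marks, which we add to $Z$. In each arborescence, every vertex is marked or lies within cost $s$ of a marked ancestor or the root.

Let $\approx$ be strong connectivity in $H$, restricted to $\Sigma\cup Z$. The two arborescences, or a simple path in an SCC of cost at most $s$, give the following.

> **(A)** If $x,y$ lie in one SCC of $H$, there is an $x$–$y$ walk within it of cost at most $2s$, made of free arcs, pieces and $\approx$-jumps.

**Step 2: levels.** Enlarge $X$ by the set $X_0$ that Lemma 2 gives for $T$. Define an undirected graph $\Lambda$ on $V\setminus X$. Join $u,v$ if, in at least one order, $d_X(u,v)\le2s$ and some walk with $\approx$-jumps returns from $v$ to $u$ at cost at most $2s$.

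Call a walk *local* if it avoids $X$, costs at most $2s$, and lies in one SCC of $H$. By (A), the vertices of a local walk form a clique of $\Lambda$.

Let $T_0=T\setminus X$. Repeatedly pick a remaining terminal $r\in T_0$. Find the least $j\ge0$ such that the $\Lambda$-ball of radius $(j+1)q$ about $r$ contains at most $10/9$ times as many remaining terminals as the ball of radius $jq$. Then $j<L$. Call the remaining terminals of the smaller ball a *core*, and remove those of the larger ball. Distinct cores are more than $q$ apart, and together the cores contain at least $0.9|T_0|$ terminals.

If a core has more than $0.8|T_0|$ terminals, call it $A$ and call the configuration *concentrated*. Otherwise choose a union $A$ of cores with $0.1|T_0|\le|A|\le0.8|T_0|$, by taking one suitable core or accumulating smaller ones. Make all these choices by a fixed rule. The *level* $f(v)$ is the $\Lambda$-distance from $A$ to $v$, possibly infinite. Put $U=\{v:f(v)\le q\}$.

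**Step 3: separator.** Suppose first that the configuration is concentrated, and let $r$ be the center of $A$. Every $v\in U$ is within $\Lambda$-distance $Lq$ of $r$. Replace each edge of such a path by its standard walk, ignoring direction. This gives an undirected walk $P_v$ from $v$ to $r$ in $G-X$.

A piece is *near* a vertex $x$ if one of its ends $y$ satisfies
$$d_X(x,y)\le4s\quad\text{and}\quad d_X(y,x)\le4s.$$
A prefix of $P_v$ is *heavy* if the pieces near its vertices cost more than $w/k$ in total.

There is a sample of at most $kL$ pieces such that every heavy prefix has a vertex near a sampled piece. Indeed, if heavy prefixes exist, draw $kL$ pieces independently with probability proportional to cost. The shortest heavy prefix of a given $P_v$ is missed with probability at most $e^{-L}<1/n$.

Stop $P_v$ at its first vertex $x$ near a sampled piece, if there is one. Continue along $Q_X(x,y)$ to the corresponding end $y$. The modified walks end at no more than $3kL$ roots, and each contains a path with the same ends. By Lemma 2, deleting some at most $\gamma L\sqrt{3kL}=k/q$ of these walks leaves at most $|T|/2$ terminals in each component of $G[U]$.

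Consider a selected walk. Its portion strictly before $x$, or all of it if there is no $x$, is not heavy. That portion consists of at most $Lq$ subwalks of standard walks, which we call *ears*. Each ear keeps its original direction and costs at most $2s$. We call the final portion $Q_X(x,y)$ a *loop*, since $Q_X(y,x)$ closes it.

In all configurations, concentrated or not, we also count each vertex of $X\cup Z$ as a one-vertex loop. Ears and loops are called *atoms*. Their number is small. Let $S$ be the set of their vertices.

Let $W$ contain the links of both walks for each loop. For each ear, let $W$ also contain the links of its whole standard walk and of the return walk from Step 2. Then
$$c(W)\le4skL+8sk/q\le w/q,\qquad c(\text{pieces near ears})\le w/q.\tag{1}$$

**Step 4: children.** Put $\Sigma'=\Sigma\cup S$. Let $\sim'$ be the equivalence relation on $\Sigma'$ generated by lying in one SCC of $H$ and by lying on one atom.

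Keep every piece that avoids $S$. For a piece meeting $S$, keep its portion up to the first vertex in $S$, provided its start is outside $\Sigma'$. Also keep its portion from the last vertex in $S$, provided its end is outside $\Sigma'$. Call the resulting multiset $\mathcal F'$. A piece of which nothing survives, including one discarded in Step 1, is an *orphan*.

Two portions survive only if the piece had double weight, and then each has single weight. Thus, with weights now taken relative to $\Sigma'$,
$$w(\mathcal F')+c(\text{orphans})\le w.\tag{2}$$
The ends of a portion removed in this step are $\sim'$-equivalent. If it has inner vertices, its reverse is free. Hence:

> **(B)** The vertices of each removed portion are strongly connected by free arcs and $\sim'$-jumps.

Every piece of $\mathcal F'$ costs at most $s$, and its vertices outside $S$ form a local walk. For $0\le i<q$, call it a *shell piece* if one of these vertices has level $i$ or $i+1$. This happens for at most three values of $i$. Fix $i$ so that the shell pieces have weight at most $3w/q$.

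Color $V\setminus S$ as follows. Vertices with $f>i$ get color 1. If the configuration is not concentrated, the others get color 2. If it is concentrated, merge the components of $G[U]-S$ into groups for as long as two groups together contain at most $|T|/2$ terminals. At most three groups remain. Vertices with $f\le i$ then get colors 2, 3, 4 according to their group.

A local walk is connected in $G$ and spans at most two consecutive levels. Hence:

> **(C)** A local walk avoiding $S$ has one color or lies entirely on levels $i$ and $i+1$.

Child $j$ has the terminals $T_j$ of color $j$, the sets $X,\Sigma'$, and the relation $\sim'$. It receives all shell pieces, and the other pieces of $\mathcal F'$ whose vertices outside $S$ have color $j$. Write $H_j$ and $w_j$ for its digraph and weight.

Finally, let $B$ consist of $W$ and the links of the orphans, the shell pieces and the pieces near ears.

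**Lemma 3.**

(a) If $x,y$ lie in one SCC of $H$, and each has color $j$ or belongs to $\Sigma'$, then they lie in one SCC of $H_j$.

(b) Each child is a configuration with $|T_j|\le0.9|T|$ and $w_j\le w$.

(c) $c(W)+c(B)+\sum_jw_j\le(1+15/q)w$.

*Proof.* Take the walk from (A). Its initial portion before it meets $\Sigma'$, if nonempty, is local, avoids $S$, and contains a vertex of color $j$. By (C), each step leaving a vertex of this portion is free, lies on a piece of child $j$, or lies on a removed portion. By (B), all these steps can be simulated in $H_j$. The same holds for the steps after the last vertex in $\Sigma'$. The first and last vertices in $\Sigma'$, if any, are $\sim'$-equivalent. So $x$ reaches $y$ in $H_j$, and symmetry proves (a).

Let $t\in T_j$. If its SCC meets $\Sigma'$, apply (a). Otherwise choose $y\ne t$ in that SCC. The two walks from (A) between $t$ and $y$ avoid $\Sigma'$ and contain $t$, so the same argument simulates both in $H_j$. The bound on $|T_j|$ follows from Steps 2 and 4, and the bound on $w_j$ from (2).

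Shell pieces are counted three extra times among the children and once in $B$, which adds at most $12w/q$. Now (1) and (2) give (c). ∎

Splitting recursively gives a tree of height at most $L$ whose leaves have no terminals. We attach a subscript $\nu$ to the objects at node $\nu$. At a leaf, let $B_\nu$ contain the links of all pieces.

We record three facts about this tree.

- Along each branch, $X_\nu$ grows and $s_\nu$ does not increase.
- The classes of $\sim_\nu$ and $\approx_\nu$ are unions of atoms of $\nu$ and its ancestors. The total number of these atoms is small.
- The link of each piece at $\nu$ belongs to $B_\mu$ for some $\mu$ in the subtree of $\nu$.

### C. Realizing the promised connections

A *route* of $\nu$ is a simple path of $H_\nu$ that has no jumps and lies in one SCC. We regard it as a walk whose moves are free arcs and whole pieces.

**Lemma 4.** Each inner node has a small set of routes with the following property. Suppose $F\supseteq W$, and the start of each of these routes reaches its end in $D+F$. Then, in $D+F$ with the $\sim$-jumps added, every $\sim'$-class is strongly connected and every terminal in $S$ lies in a nontrivial SCC.

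*Proof.* Choose the following pairs, each within an SCC of $H$:

- a minimal set that, together with $\sim$, generates $\approx$;
- a minimal set that, together with $\approx$ and the new atoms, generates $\sim'$;
- a pair $(t,y)$ with $y\ne t$ for each terminal $t$ that forms a one-vertex atom.

Their number is small. Join each pair in both directions by paths of $H$ with fewest arcs. Each path uses at most one jump per class, so deleting the jumps leaves a small set of routes.

Under the hypothesis, all chosen pairs are strongly connected, and hence so are the $\approx$-classes. Every atom lies on a closed walk made of free arcs, moves from $W$ and $\approx$-jumps. Both conclusions follow. ∎

The next lemma divides the work of a route among the nodes without using any jump.

**Lemma 5.** For each route of a node $\nu_0$, there is a walk with the same ends, divided into labeled *sections*, such that:

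1. each label is a node $\mu$ in the subtree of $\nu_0$, and its section uses only links of $B_\mu$;
2. for each node $\nu$, the number of sections labeled $\nu$ is small, and so is the number of maximal runs of sections labeled within the subtree of $\nu$.

*Proof.* We maintain a walk whose sections are either labeled or *pending* at a node. Initially the route is one section, pending at $\nu_0$. We process parents before children. The sections pending at $\nu$ satisfy two invariants.

> **(I1)** Each lies in one SCC of $H_\nu$. Their moves are free arcs and pairwise distinct members of $\mathcal F_\nu$.
>
> **(I2)** In their order along the walk, they are grouped into consecutive *blocks*. No walk of cost at most $2s_\nu$ avoiding $X_\nu$ leads from a section to an earlier section of the same block.

An operation at $\nu$ will replace a stretch that begins and ends with moves pending at $\nu$. It may delete whole sections pending elsewhere, which preserves their invariants.

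At a leaf, label all pending sections with that leaf. At an inner node $\nu$, perform the following four operations. Here "pending" means pending at $\nu$.

*(i) Loops.* For each loop that meets a pending move, let $\alpha,\alpha'$ be the first and last such moves. Let them meet it at $x,x'$. Replace the stretch from $\alpha$ through $\alpha'$ by three sections: along $\alpha$ to $x$, around the closed loop to $x'$, and along $\alpha'$ to its end.

Label the middle section $\nu$. Label each outer section with a node $\mu$ in the subtree of $\nu$ whose set $B_\mu$ contains its link, or with $\nu$ if it is free. Start a new block after the replacement, so that (I2) persists.

Afterwards every pending move avoids $X\cup Z$, and therefore costs at most $s$.

*(ii) Cheap blocks.* By (I1), the pending moves cost at most $w=\theta s$ in total. Scan each block and start a new block whenever the accumulated cost exceeds $s$, dividing a section between two moves if necessary. This makes at most $\theta$ cuts and leaves blocks of cost at most $2s$.

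*(iii) Ears.* Call a move *paid* if it is free or its link is in $B_\nu$. A pending move that meets an ear is paid. Indeed, the meeting point is an end of the move, or an inner vertex of a piece of cost at most $s$ whose reverse is free. A pending move is also paid if one of its ends lies on a closed walk of cost at most $4s$ that avoids $X$ and meets an ear. In both cases a piece is near the ear.

For each ear $Q$ and each block that meets it, let $\alpha,\alpha'$ be the first and last moves of the block meeting $Q$. Let the meeting points be $x,x'$, with $x=x'$ if $\alpha=\alpha'$.

- If $Q$ leads from $x$ to $x'$, shortcut along $Q$.
- Otherwise $Q$ leads from $x'$ to $x$ at cost at most $2s$. By (I2), $\alpha$ and $\alpha'$ lie in one section. This section and $Q$ form a closed walk of cost at most $4s$ avoiding $X$. So every move from $\alpha$ through $\alpha'$ is paid, and we keep these moves.

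In either case we obtain a walk from the start of $\alpha$ to the end of $\alpha'$ that uses only links of $B_\nu$. Extend it backwards within the section of $\alpha$ for as long as the preceding move is paid. Make the result one section, labeled $\nu$.

To check (I2), it suffices to consider a section that this operation divides into two nonempty remainders. Suppose a walk of cost at most $2s$ avoiding $X$ leads from the later remainder to the earlier. With the original section, it forms a closed walk of cost at most $4s$ avoiding $X$. This closed walk contains $x$ and the end of the last move of the earlier remainder. That move is therefore paid, contrary to the maximality of the extension.

*(iv) Distribution.* Every pending section is now local and avoids $S$. If it has one color $j$, make it pending at child $j$. Its pieces pass unchanged to that child, and Lemma 3(a) gives (I1). Otherwise (C) shows that all its pieces are shell pieces, and we label it $\nu$. Each child inherits the restrictions of the blocks. Invariant (I2) persists because $X$ grows and $s$ does not increase.

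It remains to count. Operations (i) and (ii) add a small number of blocks, regardless of how many there already are. Operations (iii) and (iv) add none. As the height is at most $L$, each node has a small number of blocks.

Call a boundary between consecutive sections a *junction*. A node creates at most four junctions per loop, $\theta$ junctions in (ii), and two per pair of an ear and a block. This is a small number.

As long as a junction created at $\mu$ survives, both adjacent sections are labeled or pending within the subtree of $\mu$. So a junction adjacent to a section labeled $\nu$ was created at $\nu$ or at an ancestor. A junction at which the labels enter or leave the subtree of $\nu$ was created at a proper ancestor. Both counts are small. ∎

### D. The algorithm

For a set $\Delta$ of ordered pairs, say that $F$ *solves* $(T,\sim,\Delta)$ if both of the following hold.

- The digraph $D+F$ contains a path for every pair in $\Delta$.
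- Once the $\sim$-jumps are added, every vertex of $T$ lies in a nontrivial SCC.

Let $\mathrm{Exact}(\Delta)$ be a cheapest link set satisfying the first condition, computed by Proposition 2.

Let $M$ be a sufficiently large fixed polynomial in $L$ and $q$. We only use standard walks $Q_X$ with $|X|\le M$. An equivalence relation is *admissible* if its classes are unions of vertex sets of subwalks of these walks, with at most $M$ subwalks in total.

The sets $T_1,\dots,T_4$ of Step 4 can be computed from $T,X,\approx,s,S,i$ without knowing $F^\star$. Call a split *admissible* if it arises in this way with $|X|\le M$, an admissible $\approx$, and $S$ a union of at most $M$ such subwalks, and if all $|T_j|\le0.9|T|$. The value $s$ affects the split only through $\Lambda$, so $O(n^2)$ values suffice for each $X$ and $\approx$. Thus there are $n^{O(M^2)}$ admissible relations and splits, and they can be listed.

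**Algorithm 1: $\mathrm{Solve}(T,\sim,\Delta)$**

1. If $T=\emptyset$, return $\mathrm{Exact}(\Delta)$.
2. Enumerate all admissible splits $(T_1,\dots,T_4)$, admissible relations $\sim'$, link sets $W$ of at most $M$ standard walks, and sets $\Delta_0,\dots,\Delta_4$ of at most $M$ pairs each.
3. For each choice whose calls succeed, form
$$F=W\cup\mathrm{Exact}(\Delta_0)\cup\bigcup_{j=1}^4\mathrm{Solve}(T_j,\sim',\Delta_j).$$
4. Return a cheapest such $F$ that solves $(T,\sim,\Delta)$. Report failure if there is none.

*Proof of Theorem 3.* Call the algorithm on the given terminals, with the empty relation and no pairs. Its depth is at most $L$ and each call makes $n^{O(M^2)}$ choices. This gives the running time.

Take the tree from Subsection B and apply Lemma 5 to all routes from Lemma 4. For a node $\nu$, let $\Delta_\nu$ contain the end pairs of the maximal runs labeled within its subtree, over all routes of its proper ancestors. Let $\Delta^0_\nu$ contain the end pairs of all sections labeled $\nu$. Both sets are small, and $\Delta_\nu$ is empty at the root.

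Each return walk in $W_\nu$ can be chosen to use at most one jump per class, with standard walks between jumps. Hence $M$ can be fixed so that the algorithm enumerates all the objects at every node.

We prove by induction that $\mathrm{Solve}(T_\nu,\sim_\nu,\Delta_\nu)$ succeeds at cost at most $(1+15/q)^aw_\nu$, where $a$ is the height of $\nu$. At a leaf, $B_\nu$ connects all pairs and costs at most $w_\nu$.

At an inner node, consider the choice given by its split, its relation $\sim'$, the sets $W_\nu$ and $\Delta^0_\nu$, and the pair sets of its children. We have $c(\mathrm{Exact}(\Delta^0_\nu))\le c(B_\nu)$.

Each run defining $\Delta_\nu$, and each walk replacing a route of $\nu$, is a concatenation of sections labeled $\nu$ and maximal runs within the children's subtrees. The candidate $F$ therefore connects all their end pairs without jumps. By Lemma 4, it serves the terminals in $S_\nu$, and every $\sim'$-jump used by a child can be simulated using $D+F$ and $\sim_\nu$. So $F$ solves the subproblem. Lemma 3(c) and the induction hypothesis give the cost bound.

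At the root, $(1+15/q)^L\le e^{\epsilon/2}\le1+\epsilon$. ∎

**Remark 2.** A cheapest pattern satisfying condition (b) of Proposition 1 can be found by minimum cost perfect matching in the bipartite graph of [4]. Adding it to our solution removes Assumption 1 and increases each approximation ratio for Problem 1 by at most one.

## VII. Special Cases

### A. Networks of bounded treewidth

**Theorem 5.** Under Assumptions 1 and 2, Problem 1 has a polynomial-time 2-approximation when the open-loop topology has fixed treewidth $\tau$.

*Proof.* Use Lemma 1. Call an arc $(b,a)$ a *back pair* if $a$ reaches $b$ in $D$. If $x$ lies on such a path, replacing $(b,a)$ by $(b,x)$ and $(x,a)$ preserves reachability. We discard pairs with equal ends.

By [22], we can compute a rooted binary tree decomposition of width at most $3\tau+2$ and depth $O(\log n)$. Let $V_t$ be the bag at $t$, and $V_t^+$ its union with all ancestor bags. A back pair *fits* $t$ if one end is in $V_t$ and the other in $V_t^+$.

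For each link, choose a bag containing each of its ends. Its track meets the bag of their lowest common ancestor. Split the link there, and offer each half, at the full cost, at the corresponding chosen node. Each half fits its node. The optimum at most doubles, and any solution using halves gives an original solution of no greater cost. We solve the new instance exactly.

A pair that fits $t$ and has both ends in $V_t$ *stays* at $t$. Otherwise a fixed free path between its ends meets the intersection of $V_t$ with the parent bag. Split the pair there. One part stays at $t$, and the other fits the parent and *moves up*. In this way the selected halves become arcs inside bags, with the same reachability.

Label each node $t$ by a set $Y_t$ of fitting pairs and two relations $R_t,R_t^\star$ on $V_t$. Impose the following conditions, in which transitive closures are not made reflexive.

1. $Y_t$ contains all pairs moving up from the children's sets. Its other members must be offered at $t$, and we pay for their cheapest offers.
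2. $R_t$ is the transitive closure of the free arcs inside $V_t$, the arcs staying at $t$, and the children's relations $R$ restricted to $V_t$.
3. $R_t^\star$ is the transitive closure of $R_t$ and, except at the root, the parent's relation $R^\star$ restricted to $V_t$.
4. $(x,x)\in R_t^\star$ for every terminal $x\in V_t$.

Cut paths at their visits to $V_t$. Induction upwards shows that $R_t$ records the nonempty paths using arcs of the subtree. Induction downwards then shows that $R_t^\star$ records those in the whole digraph. So condition 4 expresses feasibility exactly.

There are $2^{O(\tau^2\log n)}=n^{O(\tau^2)}$ labels per node. Every condition involves only one node and its children. Dynamic programming therefore finds a cheapest labeling in polynomial time. ∎

### B. Directed Steiner problems

The strongly connected Steiner subgraph problem asks for a cheapest arc set in which all terminals reach one another.

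**Corollary 1.** On digraphs whose underlying graph is $K_h$-minor-free, DST and strongly connected Steiner subgraph have deterministic $(1+\epsilon)$-approximations within the time bound of Theorem 3. So does node-weighted Steiner tree on undirected $K_h$-minor-free graphs.

*Proof.* For DST, make every arc a short link. For each terminal $t\ne r$, add a vertex $t'$ and free arcs $t\to t'\to r$. Use the new vertices as terminals. The vertex $t'$ lies on a cycle exactly when $r$ reaches $t$. After deleting $r$ the new vertices are pendant, so the new graph excludes $K_{h+1}$. Apply Theorem 3.

For node-weighted Steiner tree, root the instance at a terminal, direct every edge both ways, and charge each arc the weight of its head.

For strongly connected Steiner subgraph, make every arc a short link and choose a terminal $r$. Start with $\Sigma=\{r\}$, counted as one additional atom, and let $T$ be the other terminals. In Definition 1 and in the algorithm, replace "a nontrivial SCC" by "the SCC of $r$". Lemma 3(a) preserves this requirement for the children. Terminals in $S$ are $\sim'$-equivalent to $r$, so Lemma 4 serves them. The rest of the proof is unchanged. ∎

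## VIII. Conclusion

Under the perfect matching assumption, back-edge feedback selection is at least as hard as directed Steiner tree. Excluding any fixed minor from the open-loop topology reduces the ratio to $2+\epsilon$ in quasi-polynomial time. The constant 2 is the best possible over all excluded minors, unless NP has quasi-polynomial algorithms, and it is attained in polynomial time for bounded treewidth.

The exponent of the main algorithm is too large for practical use. We leave open whether minor-free systems admit a constant ratio in polynomial time, and whether planar systems admit a ratio below 2.
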